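\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathtools}
\usepackage{geometry}
\usepackage{paralist}
\usepackage{indentfirst}
\usepackage{tikz}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclareMathOperator{\alt}{alt}

\newcommand{\indicator}[1]{\mathbf{1}_{#1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\sm}{\smallsetminus}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\usepackage[colorlinks]{hyperref}

\title{The tree search game with an arbitrary target distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two players take turns guessing vertices of a tree $T$ in search of a hidden target. A wrong guess $v$ reveals which component of $T \sm v$ holds the target, and whoever hits the target wins. Boppana and Lewis solved the game between optimal players when the target is uniformly distributed. We allow an arbitrary distribution, known to both players.

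We prove that, on every tree and for every distribution, the first player can win with probability at least $1/2$. For each fixed $\eps > 0$, we give a polynomial-time strategy that guarantees either player their optimal win probability to within $\eps$. In contrast, deciding whether the optimal win probability reaches a given threshold is PSPACE-complete, even for nearly uniform distributions on spiders with legs of length at most $4$. For general distributions on trees of diameter at most $10$, it is PSPACE-hard merely to find a first guess that secures probability $1/2$.
\end{abstract}

\section{Introduction}

Suppose that two players take turns guessing a secret element of $\{1, \dots, n\}$. After each miss, both learn whether the secret is higher or lower, and whoever names it wins. Building on the search model of Onak and Parys~\cite{OP}, Boppana and Lewis~\cite{BL} extended this game from a path to an arbitrary tree~$T$. There the secret is a target vertex, and a wrong guess~$v$ reveals the component of $T \sm v$ that contains it. For a uniformly distributed target, they proved that optimal play gives the first player a win with probability $\frac12$ when $n$ is even and $\frac12 + \frac1{2n}$ when $n$ is odd. The shape of the tree is irrelevant, and every leaf is an optimal guess. They went on to ask about versions of the game with more elaborate distributions of weight~\cite[\S6.5]{BL}.

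In this paper the target is drawn from an arbitrary distribution known to both players, as in the classical theory of optimal search trees~\cite{Knuth}. Now the obvious strategies fail. On the path whose five vertices have probabilities proportional to $1, 4, 5, 4, 1$, a first player who opens with a leaf, or with the most likely vertex, can be held to probability~$\frac{7}{15}$. The other two openings secure~$\frac{8}{15}$.

Our first result is that a good opening always exists. On every tree and for every distribution, the first player's optimal win probability lies between $\frac12$ and $\frac12 + \frac12 \mu$, where $\mu$ is the largest probability of a single vertex (Corollary~\ref{cor:half}). The theorem of Boppana and Lewis follows by parity, and it shows that both bounds are attained. The result is a counterpart of the theorem of Seacrest and Seacrest~\cite{SS}, conjectured by Micek and Walczak~\cite{MW}, that the first player in the gold grabber game can collect half the weight of a tree of even order. That theorem fails for trees of odd order and for general graphs~\cite{MW, CKMSV}. Ours needs no parity assumption, and it extends to all connected graphs when a wrong guess reveals a component.

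We then ask whether one can play well efficiently. Up to a small error, one can: for each fixed $\eps > 0$, either player has a polynomial-time strategy that comes within $\eps$ of their optimal win probability, on every tree and against every opponent (Theorem~\ref{thm:strategy}). The main difficulty is that a game may last $n$ moves, so a small error at each move is not good enough. We show that it suffices to plan a bounded number of moves ahead along a single line of play, and to estimate the pieces of the tree that this line cuts off.

Exact play, on the other hand, is intractable. Deciding whether the first player's optimal win probability reaches a given threshold is PSPACE-complete (Theorem~\ref{thm:pspace}). This holds even on spiders with legs of length at most~$4$, and even when all vertex probabilities agree to within a factor $1 + n^{-c}$, for any fixed~$c$. Thus the simple solution of the uniform game does not survive a small perturbation. Moreover, although a first guess that secures probability~$\frac12$ always exists, finding one for a general distribution is PSPACE-hard, already on trees of diameter at most~$10$ (Theorem~\ref{thm:safe}). So, unless $\mathrm{P} = \mathrm{PSPACE}$, an efficient first player can always secure $\frac12 - \eps$ but cannot always secure~$\frac12$.

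We know of no earlier work on this game with a nonuniform target. Andrews~\cite{Andrews} solved the mis\`ere game on paths and stars with a uniform target. For a single searcher who minimizes the expected number of guesses in a tree, Berendsohn and Kozma~\cite{BK} gave an approximation scheme. Cibulka et al.~\cite{CKMSV} proved that the gold grabber game is PSPACE-complete on general graphs. Bodwin and Grossman~\cite{BG} showed, for two other classes of games, that a winning move that is known to exist can be PSPACE-hard to find. Two of our tools are modeled on the theory of sums of games: Lemma~\ref{lemma:triangle} is an analogue of Milnor's inequalities~\cite{Milnor}, and forcing an order of play by widely separated stakes is a device familiar from hardness proofs for such sums~\cite{Morris, Wolfe}.

The paper is organized as follows. Section~\ref{sec:background} fixes notation and derives the basic recurrence. Section~\ref{sec:first} proves that the first player is never at a disadvantage. Section~\ref{sec:near} constructs the nearly optimal strategy, and Section~\ref{sec:exact} contains the hardness results. Section~\ref{sec:questions} lists some open problems.

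\section{Background and notation}
\label{sec:background}

A \emph{weighted graph} is a finite graph $G$ with a real weight $w(v) \ge 0$ on each vertex. Subgraphs inherit these weights. We write $w(G)$ for the total weight and $w_{\max}(G)$ for the largest weight of a vertex. For a vertex or subgraph $X$, we obtain $G \sm X$ by deleting the vertices of~$X$. A \emph{limb} of a connected graph $G$ is a component of $G \sm v$ for some vertex~$v$. A \emph{spider} is a tree in which only one vertex, the \emph{head}, has degree more than~$2$. Deleting the head leaves paths called \emph{legs}, and the \emph{length} of a leg is its number of vertices.

The game is played on a weighted tree $T$ with $w(T) > 0$, and the target is $v$ with probability $w(v)/w(T)$. The \emph{current tree} is initially~$T$. A player may guess any vertex of the current tree, even one of weight~$0$. If the guess is wrong, then that vertex is deleted, and the component containing the target is announced and becomes the current tree. Let $\PP(T)$ be the first player's probability of winning under optimal play. Let $\PP(T, v)$ be the same probability when the first guess is required to be~$v$.

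A pair of deterministic strategies determines, for each vertex, who wins if that vertex is the target. A player's \emph{payoff} is the weight of the vertices that they win minus the weight of those that they lose. A payoff of $\pi$ corresponds to a win probability of $\frac12 + \frac{\pi}{2 w(T)}$.

We define the \emph{advantage} $\DD(G)$ of a weighted graph recursively. The empty graph has advantage~$0$. The advantage of a disconnected graph is the sum of the advantages of its components. For nonempty connected~$G$,
\begin{equation} \label{eq:recurrence}
  \DD(G) = \max_{v \in V(G)} \DD(G, v),
  \qquad \text{where} \qquad
  \DD(G, v) = w(v) - \DD(G \sm v).
\end{equation}
A vertex that attains the maximum is called \emph{optimal}.

\begin{lemma} \label{lemma:basic}
Let $T$ be a weighted tree.
\begin{enumerate}[(a)]
\item The first player can guarantee a payoff of at least $\DD(T)$, and the second a payoff of at least $-\DD(T)$. If $w(T) > 0$, then
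\[
  \PP(T) = \frac12 + \frac{\DD(T)}{2 w(T)}
  \qquad \text{and} \qquad
  \PP(T, v) = \frac12 + \frac{\DD(T, v)}{2 w(T)} \, .
\]
\item Replacing $w$ by another weighting $w'$ changes $\DD(T)$, and the payoff of each pair of strategies, by at most $\sum_v \abs{w(v) - w'(v)}$.
\end{enumerate}
\end{lemma}

\begin{proof} \
\begin{enumerate}[(a)]
\item A player who opens with $v$ wins that vertex. The rest of their payoff is the sum of their payoffs in the components of $T \sm v$, in each of which the opponent moves first. Since the component is announced, strategies for different components can be chosen independently. The result follows by induction.
\item Each payoff has the form $\sum_v \pm w(v)$, with signs that depend only on the strategies, and $\DD(T)$ is a maximum of minima of payoffs. \qedhere
\end{enumerate}
\end{proof}

\section{The advantage of moving first}
\label{sec:first}

In this section, we show that the advantage is never negative. The last assertion of the theorem will be needed in Section~\ref{sec:near}.

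\begin{theorem} \label{thm:nonnegative}
If $G$ is a nonempty connected weighted graph, then
\[
  0 \le \DD(G) \le w_{\max}(G).
\]
Moreover, there is a vertex $v$ such that $\DD(G, v) \ge 0$ and $w(v) \ge \DD(C)$ for every limb $C$ of~$G$.
\end{theorem}

\begin{proof}
We use induction on the number of vertices, the case of one vertex being clear. Suppose that $G$ has at least two vertices. By the induction hypothesis, every proper induced subgraph of $G$ has nonnegative advantage. Hence
\begin{equation} \label{eq:at most weight}
  \DD(G, v) \le w(v) \qquad \text{for every vertex } v,
\end{equation}
which gives the upper bound.

For a vertex $v$ and a component $C$ of $G \sm v$, define the \emph{index}
\[
  \iota(v, C) = \DD(G, v) + \DD(C).
\]
In other words, the index is $w(v)$ minus the advantages of the components of $G \sm v$ other than~$C$. In particular, $\iota(v, C) \le w(v)$. Let $\iota^*$ be the largest index.

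We claim that $\DD(C) \le \iota^*$ for every such pair $(v, C)$. Let $u$ be an optimal vertex of~$C$. Let $C'$ be the component of $G \sm u$ that contains~$v$, and let $R$ be the union of the other components of $G \sm u$. Each component of $R$ avoids $v$ and contains a neighbor of~$u$, so it lies in~$C$. Thus $C \sm u$ is the disjoint union of $R$ and $C \cap C'$, with no edges between the two. It follows that
\[
  \DD(C) = w(u) - \DD(R) - \DD(C \cap C') = \iota(u, C') - \DD(C \cap C') \le \iota^*,
\]
as claimed.

Now choose $(v, C)$ with index $\iota^*$. By the claim, $\DD(G, v) = \iota^* - \DD(C) \ge 0$, so $\DD(G) \ge 0$. Also, $w(v) \ge \iota^*$, and $\iota^*$ is at least the advantage of every limb.
\end{proof}

Lemma~\ref{lemma:basic}(a) turns these bounds into bounds on probabilities.

\begin{corollary} \label{cor:half}
If $T$ is a weighted tree with $w(T) > 0$, then
\[
  \frac12 \le \PP(T) \le \frac12 + \frac{w_{\max}(T)}{2 w(T)} \, .
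\]
\end{corollary}

\begin{remark}
Suppose that the target is uniform on some set of $m$ vertices, so that we may take every weight to be $0$ or~$1$. Then $\DD(T)$ is an integer congruent to $m$ modulo~$2$, and it lies in $[0, 1]$. Hence $\PP(T) = \frac12 + \frac{1}{2m} \cdot \indicator{m \text{ is odd}}$. The case in which the set is all of $V(T)$ is~\cite[Theorem~3.1]{BL}.

The rules of Section~\ref{sec:background} make sense on any connected graph, and Lemma~\ref{lemma:basic} and Corollary~\ref{cor:half} hold there with the same proofs. This extension differs from the shortest-path model discussed in~\cite[\S6.1]{BL}, in which the first player can be at a severe disadvantage.
\end{remark}

Our next lemma says that deleting a limb changes the advantage of a tree by at most the advantage of that limb, however heavy the limb may be.

\begin{lemma} \label{lemma:triangle}
If deleting an edge $e$ splits the weighted tree $T$ into trees $T_1$ and $T_2$, then
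\[
  \abs{\DD(T) - \DD(T_1)} \le \DD(T_2).
\]
\end{lemma}

\begin{proof}
We use induction on the order of~$T$. Let $v$ be a vertex of~$T_1$. Let $T'$ be the component of $T \sm v$ that contains~$T_2$, and let $T_1' = T' \sm T_2$. The forests $T \sm v$ and $T_1 \sm v$ agree, except that the first has $T'$ where the second has~$T_1'$. We claim that
\begin{equation} \label{eq:same move}
  \abs{\DD(T, v) - \DD(T_1, v)} = \abs{\DD(T') - \DD(T_1')} \le \DD(T_2).
\end{equation}
If $T_1'$ is nonempty, then this is the induction hypothesis for $T'$ and~$e$. Otherwise $T' = T_2$, and the inequality holds because $\DD(T_2) \ge 0$.

Taking $v$ optimal in $T_1$ gives $\DD(T) \ge \DD(T_1) - \DD(T_2)$. Inequality~\eqref{eq:same move} also gives $\DD(T, v) \le \DD(T_1) + \DD(T_2)$ for every $v$ in~$T_1$. By symmetry, the same holds for every $v$ in~$T_2$, and so $\DD(T) \le \DD(T_1) + \DD(T_2)$.
\end{proof}

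\section{Nearly optimal play}
\label{sec:near}

In this section, we construct an efficient strategy that is nearly optimal for either player.

\begin{theorem} \label{thm:strategy}
Let $0 < \eps \le \frac12$. There is an algorithm that takes a tree $T$ on $n \ge 2$ vertices with rational weights and $w(T) > 0$, together with the play so far, and returns a guess, with the following guarantee. Against every opponent, a player who follows the algorithm wins with probability at least $\PP(T) - \eps$ when moving first, and at least $1 - \PP(T) - \eps$ when moving second. After a polynomial-time rounding of the weights, each guess takes time $n^{O(\eps^{-1} \log \eps^{-1})}$.
\end{theorem}

We call the player who follows the algorithm Alice, and her opponent Bob. The first two subsections supply the two ingredients of her strategy, and the third combines them.

\subsection{Estimating the advantage}

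For a positive integer $k$, we define an estimate $\EE_k$ of the advantage of a weighted forest. Like $\DD$, it vanishes on the empty forest and is additive over components. For a tree~$S$, let
\[
  \EE_k(S) = \max \Bigl( \{0\} \cup \bigl\{ w(v) - \EE_{k - 1}(S \sm v) \colon\, v \in V(S), \ w(v) > w(S)/k \bigr\} \Bigr).
\]
When $k = 1$ no vertex qualifies, so $\EE_1 = 0$. We will take $k$ of order $\log n$, so it matters that the running time in the next lemma is only $2^{O(k)}$ times a polynomial.

\begin{lemma} \label{lemma:estimate}
Let $F$ be a weighted forest on $n$ vertices and let $k$ be a positive integer.
\begin{enumerate}[(a)]
\item We have $\abs{\EE_k(F) - \DD(F)} \le w(F)/k$.
\item The number $\EE_k(F)$ can be computed with $4^k (kn)^{O(1)}$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
By additivity, we may assume that $F$ is a tree~$S$.
\begin{enumerate}[(a)]
\item We use induction on~$k$. The case $k = 1$ follows from Theorem~\ref{thm:nonnegative}. Let $k \ge 2$. If $w(v) > w(S)/k$, then $w(v) - \EE_{k-1}(S \sm v)$ differs from $\DD(S, v)$ by at most
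\[
  \frac{w(S) - w(v)}{k - 1} \le \frac{w(S)}{k} \, .
\]
Since $\DD(S) \ge 0$, it follows that $\EE_k(S) \le \DD(S) + w(S)/k$. For every other vertex~$v$, inequality~\eqref{eq:at most weight} gives $\DD(S, v) \le w(S)/k$. Since $\EE_k(S) \ge 0$, it follows that $\DD(S) \le \EE_k(S) + w(S)/k$.

\item We evaluate the recurrence and store each value that we compute. It suffices to show that at most $n^2 4^k$ proper subtrees of $S$ occur.

Such a subtree $C$ arises from fewer than $k$ deletions, each of a vertex of weight more than $w(C)/k$. Let $\partial C$ be the set of vertices outside $C$ that have a neighbor in~$C$. Every vertex of $\partial C$ was deleted, so $\abs{\partial C} < k$, and the least weight $\tau$ in $\partial C$ exceeds $w(C)/k$. Hence $C$ has fewer than $k$ vertices of weight at least~$\tau$.

Given $\tau$ and one vertex of $C$, we can recover $C$ by a breadth-first search from that vertex, exploring neighbors in a fixed order. Each newly reached vertex lies in $C$ or in~$\partial C$. If its weight is less than~$\tau$, then it lies in~$C$. Otherwise we read one bit to learn which set it is in. We continue the search only from vertices of~$C$. Fewer than $2k$ bits are read, and there are at most $n$ choices each for $\tau$ and for the starting vertex. \qedhere
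\end{enumerate}
\end{proof}

\subsection{Short plans}

Let $S$ be a weighted tree with a root. For a vertex~$v$, let $S_v$ be the subtree formed by $v$ and its descendants. The \emph{main line} of a game on $S$ is the play that occurs when the target is the root. On the main line, a guess $v$ in the current tree $R$ replaces $R$ by $R \sm R_v$, which is empty if $v$ is the root. We say that the guess \emph{detaches} the components of $R_v \sm v$, and we define its \emph{gain} to be
\[
  g(R, v) = w(v) - \DD(R_v \sm v).
\]
Thus $\DD(R, v) = g(R, v) - \DD(R \sm R_v)$.

The \emph{net gain} of a stretch of the main line is the sum of Alice's gains minus the sum of Bob's. A \emph{round} consists of a guess by Alice and, if the tree is still nonempty, a reply by Bob. For $0 < \delta \le \frac12$, let $d = d(\delta)$ be the least positive integer such that
\[
  \delta^2 (1 + \delta)^{d - 1} \ge 2d + 1.
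\]
Then $d = O(\delta^{-1} \log \delta^{-1})$. The following lemma says that, with a small subsidy on her own guesses, Alice can collect the whole advantage within $d$ rounds, no matter how large the tree is.

\begin{lemma} \label{lemma:plan}
Let $S$ be a nonempty rooted weighted tree, with Alice to move. She can play the main line so that, whatever Bob does, there is a $j$ with $1 \le j \le d$ such that
\[
  \Gamma_j + 2 \delta a_j \ge \DD(S).
\]
Here $\Gamma_j$ is the net gain of the first $j$ rounds, and $a_j$ is the total weight of her first $j$ guesses.
\end{lemma}

\begin{proof}
Let $t = \max_v \DD(S_v)$. Taking $v$ to be the root shows that $t \ge \DD(S)$. Alice opens with a vertex $v_1$ such that
\begin{equation} \label{eq:opening}
  w(v_1) \ge \delta t
  \qquad \text{and} \qquad
  \DD(S, v_1) \ge \DD(S) - \delta w(v_1).
\end{equation}
If $\DD(S) \ge \delta t$, then an optimal vertex has these properties, by~\eqref{eq:at most weight}. Otherwise $t$ is attained at a vertex other than the root, so $t$ is the advantage of a limb. Theorem~\ref{thm:nonnegative} then supplies $v_1$ with $w(v_1) \ge t$ and $\DD(S, v_1) \ge 0$, and~\eqref{eq:opening} again holds. Each of her later guesses $v_2, v_3, \dots$ is an optimal vertex of the current tree.

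Let $S^j$ be the tree that remains after $j$ rounds. Consider a round in which Alice's guess $v$ takes $R$ to $R'$ and Bob's guess $u$ takes $R'$ to~$R''$. Then
\[
  g(R, v) - g(R', u) + \DD(R'') = g(R, v) - \DD(R', u) \ge g(R, v) - \DD(R') = \DD(R, v).
\]
If instead $R'$ is empty, then $g(R, v) = \DD(R, v)$. Adding over the rounds and using~\eqref{eq:opening}, we obtain
\[
  \Gamma_j + \DD(S^j) \ge \DD(S) - \delta w(v_1) \ge \DD(S) - \delta a_j.
\]
It therefore suffices to find $j \le d$ with $\DD(S^j) \le \delta a_j$.

Suppose that there is no such~$j$. In particular, the tree is still nonempty after $d$ rounds. For $1 \le j < d$, inequality~\eqref{eq:at most weight} gives $w(v_{j + 1}) \ge \DD(S^j) > \delta a_j$, so $a_{j + 1} \ge (1 + \delta) a_j$. Since $a_1 \ge \delta t$, we conclude that
\[
  \DD(S^d) > \delta a_d \ge \delta^2 (1 + \delta)^{d - 1} t \ge (2d + 1) t.
\]
On the other hand, $S^d$ is obtained from $S$ by deleting the subtrees $S_u$, where $u$ ranges over the guessed vertices that have no guessed proper ancestor. There are at most $2d$ of these subtrees. They are pairwise disjoint, and each is joined to the rest of $S$ by a single edge. Deleting them one at a time and applying Lemma~\ref{lemma:triangle}, we find that $\DD(S^d) \le \DD(S) + 2dt \le (2d + 1) t$, a contradiction.
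\end{proof}

\subsection{The strategy}

The plan in Lemma~\ref{lemma:plan} uses optimal guesses, which Alice cannot afford to compute. But the plan is short, so she can find one that is nearly as good by exhaustive search.

Fix $\delta$ and a positive integer~$k$. For a guess $v$ in the current tree $R$ of the main line, let $\hat g(R, v) = w(v) - \EE_k(R_v \sm v)$. Define the \emph{score} of the guess to be
\[
  \hat g(R, v) + \frac{w(R_v)}{k} + 2 \delta w(v) \quad \text{if it is Alice's},
  \qquad
  -\hat g(R, v) + \frac{w(R_v)}{k} \quad \text{if it is Bob's}.
\]
Consider a stretch of the main line with net gain~$\Gamma$, in which Alice's guesses have total weight $a$ and the current tree loses total weight~$b$. By Lemma~\ref{lemma:estimate}(a),
\begin{equation} \label{eq:score}
  \Gamma + 2 \delta a \le \text{total score} \le \Gamma + 2 \delta a + \frac{2b}{k} \, .
\end{equation}

A \emph{block} is the following auxiliary game, which starts from a nonempty rooted tree with Alice to move. The players follow the main line, and after each round Alice decides whether to stop. She must stop when the tree is empty or when $d$ rounds have been played. Her aim is to maximize the total score. On a tree with at most $n$ vertices, a block has $n^{O(d)}$ possible plays. By Lemma~\ref{lemma:estimate}(b), she can therefore compute an optimal strategy for it with $n^{O(d)} 2^{O(k)}$ operations.

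On the main line, Alice plays one block after another, each of them optimally, until the tree is empty. If Bob moves first, then her first block begins after his first guess. Put $\sigma = 1$ if Alice moves first and $\sigma = -1$ otherwise.

\begin{lemma} \label{lemma:main line}
If Alice plays in this way on a rooted tree $S$, then the net gain $\Gamma$ of the entire main line satisfies
\[
  \Gamma \ge \sigma \DD(S) - 2 \delta a - \frac{2 w(S)}{k} \, ,
\]
where $a$ is the total weight of her guesses on the main line.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:plan} and the first inequality in~\eqref{eq:score}, Alice can force a total score of at least $\DD(R)$ in a block that starts from~$R$. Hence her optimal strategy for the block does so. If $\sigma = 1$, then the first block scores at least $\DD(S)$. Each later block scores at least~$0$, by Theorem~\ref{thm:nonnegative}. The second inequality in~\eqref{eq:score} now gives the result. If $\sigma = -1$ and Bob opens with~$u$, then we apply the case $\sigma = 1$ to $S \sm S_u$ (where it is trivial if that tree is empty) and use
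\[
  -g(S, u) + \DD(S \sm S_u) = -\DD(S, u) \ge -\DD(S). \qedhere
\]
\end{proof}

We can now describe the whole strategy. Every weighted tree $S$ has a \emph{centroid}, a vertex whose deletion leaves components of weight at most $w(S)/2$. Alice roots the tree at a centroid. She plays as above for as long as the target is announced to be in the component of the root. If the target is announced to be in a detached component, then she roots that component at its own centroid and starts afresh.

\begin{proof}[Proof of Theorem~\ref{thm:strategy}]
It suffices to consider a deterministic strategy for Bob. Suppose first that all weights are positive integers. We claim that, on every tree $S$ with $w(S) < 2^h$, Alice's payoff $\pi(S)$ satisfies
\begin{equation} \label{eq:payoff}
  \pi(S) \ge \sigma \DD(S) - \Bigl( 2 \delta + \frac{2h}{k} \Bigr) w(S).
\end{equation}
We use induction on $h$, the case $h = 0$ being vacuous.

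Every vertex of $S$ either is guessed on the main line or belongs to exactly one detached component. For a detached component~$C$, put $\sigma_C = 1$ if Alice moves first in $C$, that is, if Bob detached it, and put $\sigma_C = -1$ otherwise. By the definition of the gains,
\[
  \pi(S) = \Gamma + \sum_C \bigl( \pi(C) - \sigma_C \DD(C) \bigr).
\]
Each $C$ avoids the root, which is a centroid, so $w(C) < 2^{h - 1}$. By Lemma~\ref{lemma:main line} and the induction hypothesis,
\[
  \pi(S) \ge \sigma \DD(S) - 2 \delta a - \frac{2 w(S)}{k}
    - \Bigl( 2 \delta + \frac{2(h - 1)}{k} \Bigr) \sum_C w(C).
\]
Since $a + \sum_C w(C) \le w(S)$, this proves~\eqref{eq:payoff}.

For general weights, put $\delta = 1/\lceil 5/\eps \rceil$, and rescale so that $W = w(T)$ equals $n/\delta$. Alice plays according to the positive integer weights $w'(v) = \lfloor w(v) \rfloor + 1$. These satisfy $\sum_v \abs{w(v) - w'(v)} \le \delta W$ and $w'(T) \le 2W$. Let $h$ be the least integer with $2^h > 2W$, and let $k = h/\delta$. By~\eqref{eq:payoff}, her payoff for the weights $w'$ falls short of the optimum for $w'$ by at most $8 \delta W$. By Lemma~\ref{lemma:basic}(b), her true payoff is at least $\sigma \DD(T) - 10 \delta W$. Hence her win probability falls short of the optimum by at most $5 \delta \le \eps$.

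To produce a guess, the algorithm replays the game so far and solves at most $n$ blocks. Since $d = O(\eps^{-1} \log \eps^{-1})$ and $k = O(\eps^{-1} \log(n/\eps))$, this takes the stated time.
\end{proof}

\section{Exactly optimal play}
\label{sec:exact}

In this section, we show that the error in Theorem~\ref{thm:strategy} cannot be removed unless $\mathrm{P} = \mathrm{PSPACE}$.

\begin{theorem} \label{thm:pspace}
Given a tree $T$ with nonnegative integer weights, not all zero, and a rational number $p$, it is PSPACE-complete to decide whether $\PP(T) \ge p$. For each fixed positive integer $c$, this remains true under all of the following restrictions: $T$ is a spider with legs of length $1$ or~$4$; the weights are positive and written in unary; and the largest weight is at most $1 + n^{-c}$ times the smallest, where $n$ is the order of~$T$.
\end{theorem}

By a \emph{formula} we mean a fully quantified Boolean formula in prenex form whose quantifier-free part is a conjunction of one or more clauses. Stockmeyer and Meyer~\cite{SM} proved that deciding the truth of a formula is PSPACE-complete. We first translate formulas into a game with tokens on a line, and then realize that game on a spider.

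\subsection{A token game}

For a multiset $A$ of nonnegative numbers $a_1 \ge a_2 \ge \dots \ge a_m$, let $\alt(A) = a_1 - a_2 + a_3 - \cdots$. This number is nonnegative. We write $A + a$ and $A - a$ for the results of adding and removing one copy of~$a$. Comparing terms shows that
\begin{equation} \label{eq:alt}
  a_j - \alt(A - a_j) = \alt(A) - 2 \sum_{i = 1}^{\lfloor j/2 \rfloor} (a_{2i - 1} - a_{2i}).
\end{equation}
In particular, the left side equals $\alt(A)$ when $j = 1$, and it is at most $\alt(A) - 2(a_1 - a_2)$ when $j \ge 2$.

A \emph{token game} has a positive even number $r$ of turns. It begins with $r$ tokens at given nonnegative integer positions, not necessarily distinct. Each turn offers two \emph{options} $(a, \beta)$ and $(a', \beta')$, each made up of a nonnegative integer position and an integer \emph{payment}. We require that
\begin{equation} \label{eq:options}
  \abs{\beta - \beta'} \le \abs{a - a'}.
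\end{equation}
A player called Max takes the odd turns and a player called Min takes the even turns. On each turn, the player selects an option and adds a token at its position. The \emph{result} is the sum of the selected payments plus $\alt(A)$, where $A$ is the multiset of positions of all $2r$ tokens. Max maximizes the result and Min minimizes it. The result under optimal play is the \emph{value} of the game.

\begin{lemma} \label{lemma:token}
Given a formula with $N$ variables, one can construct in polynomial time a token game, with polynomially bounded positions and payments, whose value is $N + 1$ if the formula is true and $N + 3$ if it is false.
\end{lemma}

\begin{proof}
We create a \emph{site} for each of the $2N$ literals, a site for each clause, and two more sites called the \emph{hub} and the \emph{ground}. Each site has a \emph{penalty}, which is $1$ for a literal, $3$ for a clause, $4$ for the hub, and $0$ for the ground. Let $L \ge 4$ be the sum of all the penalties, and place the sites at the positions $0, L, 2L, \dots$ in any order. A site is \emph{odd} if it holds an odd number of tokens.

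For distinct sites $s$ and $s'$, a \emph{toggle of $s$ and $s'$ with payment $\beta$} is a turn with options $(s, 0)$ and $(s', \beta)$, together with one initial token at~$s$. For bookkeeping, we regard each initial token as arriving on the turn to which it belongs. Then the first option (\emph{declining}) changes no parities, while the second (\emph{accepting}) changes the parities of both $s$ and~$s'$. The game has four stages.
\begin{enumerate}[1.]
\item For each variable, in the order of the quantifiers, there is a turn that places a token on one of its two literals with payment~$0$. That literal is declared true. The turn belongs to Min if the variable is existential and to Max if it is universal. It comes with one initial token on the ground.
\item For each clause $C$, Max is offered a toggle of the hub and $C$ with payment~$-4$.
\item For each clause $C$ and each literal $\ell$ of $C$, Min is offered a toggle of $C$ and $\ell$ with payment~$2$.
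\item For each site $s$ other than the ground, Min is offered a toggle of $s$ and the ground, with payment equal to the penalty of~$s$.
\end{enumerate}
We insert dummy turns so that the players alternate, Max begins, and the number of turns is even. Both options of a dummy turn place a token on the ground with payment~$0$, and the turn comes with one initial token on the ground. Condition~\eqref{eq:options} holds because $L \ge 4$.

We analyze the game backward. At the end, $\alt(A) = \sum_i (a_{2i - 1} - a_{2i})$ is $0$ if no site is odd, and is at least $L$ otherwise. Since the number of tokens is even, Min can make every site even in stage~4. The only way to do so is to accept exactly the toggles of the odd sites other than the ground, and this costs at most~$L$. Any other choice costs at least~$L$. So stage~4 and the term $\alt(A)$ together contribute the total penalty of the sites that are odd after stage~3.

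Now fix the truth assignment from stage~1, and let $J$ be the set of clauses whose toggles Max accepts. Apart from the ground, the odd sites after stage~2 are the $N$ true literals, the clauses in~$J$, and the hub if $\abs{J}$ is odd. If Min accepts $q$ toggles in stage~3, then the result is
\[
  N - 4 \abs{J} + 4 \cdot \indicator{\abs{J} \text{ is odd}} + Z,
  \qquad \text{where} \quad
  Z = 2q + (\#\text{odd literals} - N) + 3 \cdot \#\text{odd clauses}
\]
and the odd sites are counted after stage~3. Declining every toggle gives $Z = 3 \abs{J}$. If $\abs{J} \ne 1$, then this holds the result to at most $N + 1$.

Suppose that $J = \{C\}$, so that the result is $N + Z$. At least $N - q$ literals remain odd, and hence $Z \ge q + 3 \cdot \#\text{odd clauses}$. To achieve $Z < 3$, Min must therefore accept at most two toggles and leave no odd clause. By parity, she must accept exactly one, a toggle of $C$ and a literal $\ell$ of~$C$. This gives $Z = 1$ if $\ell$ is true and $Z = 3$ if $\ell$ is false. Thus her best reply yields $N + 1$ if $C$ is satisfied and $N + 3$ if it is not.

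Consequently, the value after stage~1 is $N + 1$ if the assignment satisfies every clause, and $N + 3$ otherwise. Stage~1 is the usual game for evaluating the quantifiers, so the lemma follows.
\end{proof}

\subsection{Spiders}

We need one rule for simplifying the end of a leg.

\begin{lemma} \label{lemma:absorb}
Let $y$ be a leaf of a weighted tree $T$, and suppose that its neighbor $x$ has degree at most $2$ and that $w(x) \ge w(y)$. Form $T^*$ by deleting $y$ and lowering the weight of $x$ to $w(x) - w(y)$. Then $\DD(T) = \DD(T^*)$.
\end{lemma}

\begin{proof}
We use induction on the order of~$T$. If $T$ has two vertices, then both sides equal $w(x) - w(y)$. Otherwise, let $R$ be the tree that remains when $x$ and $y$ are deleted. For $v$ in~$R$, the induction hypothesis applies to the component of $T \sm v$ that contains~$x$, and gives $\DD(T, v) = \DD(T^*, v)$. Next,
\[
  \DD(T, x) = w(x) - w(y) - \DD(R) = \DD(T^*, x).
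\]
Finally,
\[
  \DD(T, y) \le w(y) - \DD(T \sm y, x) = \DD(R) - \bigl( w(x) - w(y) \bigr) \le \DD(T^*),
\]
where the last step is Lemma~\ref{lemma:triangle} for the edge of $T^*$ between $R$ and~$x$.
\end{proof}

Suppose that $(g, b)$ and $(g', b')$ are pairs of numbers with
\begin{equation} \label{eq:leg}
  \min(g, g') \ge b \ge b' \ge 0
  \qquad \text{and} \qquad
  \abs{g - g'} \le b - b'.
\end{equation}
The \emph{choice leg} with these two pairs is the leg of length $4$ whose weights, reading away from the head, are
\[
  b, \qquad
  x = \frac{g + g' + b - b'}{2}, \qquad
  y = \frac{g + g' - b + b'}{2}, \qquad
  z = g';
\]
see Figure~\ref{fig:leg}. We refer to its four vertices by these letters.

\begin{figure}
\begin{center}
\begin{tikzpicture}[node distance = 2cm, v/.style = {circle, draw, minimum size = .8cm}]
\node[v] (0) {head};
\node[v] (1) [right of = 0] {$b$};
\node[v, very thick] (2) [right of = 1] {$x$};
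\node[v] (3) [right of = 2] {$y$};
\node[v, very thick] (4) [right of = 3] {$z$};
\draw (0) -- (1) -- (2) -- (3) -- (4);
\end{tikzpicture}
\end{center}
\caption{A choice leg, with its two useful guesses in bold}
\label{fig:leg}
\end{figure}

\begin{lemma} \label{lemma:choice}
Let $T$ be formed by attaching this choice leg to a vertex of a weighted tree, and let $T[a]$ be formed by attaching a leaf of weight $a$ there instead. Then
\[
  \DD(T, x) = g - \DD(T[b]), \qquad
  \DD(T, z) = g' - \DD(T[b']), \qquad
  \DD(T, y) \le 0, \qquad
  \DD(T, b) \le 0.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:leg}, we have $z \ge y \ge 0$. Also $x - y = b - b'$ and $x - (z - y) = g$. Guessing $x$ leaves $T[b]$ and the path $y, z$, whose advantage is $z - y$. This gives the first equation. Guessing $z$ shortens the leg to $b, x, y$. Two applications of Lemma~\ref{lemma:absorb} replace this leg by a leaf of weight $b - (x - y) = b'$, which gives the second equation. By Theorem~\ref{thm:nonnegative}, $\DD(T, y) \le y - z \le 0$. Finally, guessing $x$ shows that the path $x, y, z$ has advantage at least~$g$, so $\DD(T, b) \le b - g \le 0$.
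\end{proof}

Now take a token game with $r$ turns. Let $M$ be a positive integer that bounds the absolute values of all its positions and payments. Let $B$ be any nonnegative integer, and put
\[
  K = 3rM \qquad \text{and} \qquad H_i = B + (r + 1 - i) K \quad \text{for } 1 \le i \le r.
\]
We build a spider $X$ whose head has weight~$B$. For each initial token at position~$a$, it has a leg consisting of one leaf of weight $B + a$. For each turn~$i$, it has a choice leg, called leg~$i$. Each option $(a, \beta)$ of turn $i$ supplies one of the two pairs of leg~$i$, namely
\[
  \bigl( H_i + (-1)^{i - 1} \beta, \ B + a \bigr).
\]
When the option with the larger position is listed first, \eqref{eq:leg} follows from~\eqref{eq:options} and the inequality $K \ge 2M$.

\begin{lemma} \label{lemma:spider}
If the token game has value $\nu$, then $\DD(X) = B + rK/2 + \nu$.
\end{lemma}

\begin{proof}
Consider pairs $(I, A)$ in which $I \subseteq \{1, \dots, r\}$, $A$ is a multiset of numbers in $[B, B + M]$, and $\abs{I} + \abs{A} \le 2r$. Let $X(I, A)$ be the tree formed by the head, the choice legs indexed by~$I$, and leaves at the head with the weights in~$A$. Define $U(\emptyset, A) = \alt(A + B)$, and for nonempty $I$ define
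\[
  U(I, A) = \max_{(g, b)} \bigl( g - U(I - i, A + b) \bigr),
\]
where $i = \min I$ and $(g, b)$ ranges over the two pairs of leg~$i$. We will show that $\DD(X(I, A)) = U(I, A)$; that is, the choice legs are played in order.

First we estimate~$U$. Let $Y(I, A)$ be the multiset consisting of the numbers $H_i$ for $i \in I$, together with $\abs{I} + \abs{A} + 1$ copies of~$B$. For $j \in I$, $b \in [B, B + M]$, and $a \in A$, we have
\begin{equation} \label{eq:Y}
  Y(I - j, A + b) = Y(I, A) - H_j
  \qquad \text{and} \qquad
  Y(I, A - a) = Y(I, A) - B.
\end{equation}
We claim that
\begin{equation} \label{eq:U}
  \abs[\big]{U(I, A) - \alt(Y(I, A))} \le (2 \abs{I} + \abs{A}) M \le K.
\end{equation}
The second inequality holds because $2 \abs{I} + \abs{A} \le 3r$. The first is clear when $I$ is empty. It follows in general by induction on $\abs{I}$, because for $i = \min I$ the number $H_i$ is the largest element of $Y(I, A)$, and each pair $(g, b)$ of leg $i$ has $\abs{g - H_i} \le M$.

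We now prove that $\DD(X(I, A)) = U(I, A)$ by induction on $2 \abs{I} + \abs{A}$. Say that a guess $v$ is \emph{worth} $\DD(X(I, A), v)$.

Suppose that $I$ is empty. If $A$ is also empty, then both sides equal~$B$. Otherwise, the head is worth at most~$0$, and a leaf of weight $a$ is worth $a - \alt(A + B - a)$. By~\eqref{eq:alt}, the best leaf is worth $\alt(A + B) \ge 0$, as required.

Suppose that $I$ is nonempty. Write $i = \min I$, $Y = Y(I, A)$, and $U = U(I, A)$. By Lemma~\ref{lemma:choice} and the induction hypothesis, the better of the guesses $x$ and $z$ in leg $i$ is worth exactly~$U$. We check that no other guess is worth more. The largest element $H_i$ of $Y$ exceeds all the others by at least~$K$. Hence $\alt(Y) \ge K$, and $U \ge \alt(Y) - K \ge 0$ by~\eqref{eq:U}.
\begin{itemize}
\item The guesses $b$ and $y$ in any choice leg are worth at most~$0$.
\item Let $j \in I$ with $j \ne i$. A guess $x$ or $z$ in leg $j$ is worth $g - U(I - j, A + b)$ for a pair $(g, b)$ of that leg. By \eqref{eq:Y}, \eqref{eq:U}, and~\eqref{eq:alt}, this is at most
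\[
  H_j + M - \alt(Y - H_j) + (2 \abs{I} + \abs{A} - 1) M \le \alt(Y) - 2K + K \le U.
\]
\item A leaf of weight $a \in A$ is worth $a - U(I, A - a)$. The same calculation applies, with $B$ in place of~$H_j$.
\item If $A$ is nonempty, then the head is worth at most~$0$. If $A$ is empty, then the head is worth at most~$B$. In that case $Y$ has odd size at least $3$ and least element~$B$, so $\alt(Y) \ge K + B$ and $U \ge B$.
\end{itemize}
This completes the induction.

Finally, we unwind the definition of $U$ for the spider $X$ itself. Since $r$ is even, $\DD(X)$ is the value of the game in which Max and Min alternately select options $(a_i, \beta_i)$, with result
\[
  \sum_{i = 1}^r (-1)^{i - 1} \bigl( H_i + (-1)^{i - 1} \beta_i \bigr) + \alt(A + B).
\]
Here $A$ consists of the $2r$ final positions of the tokens, each increased by~$B$. The first sum equals $rK/2 + \sum_i \beta_i$. Since $\abs{A}$ is even and no element of $A$ is less than~$B$, the last term is $B$ plus the alternating sum of the positions. So the result always exceeds that of the token game by $B + rK/2$.
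\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
The recursion~\eqref{eq:recurrence} has depth at most~$n$, and its values are signed sums of weights. Hence the problem is in PSPACE.

Given a formula, construct the token game of Lemma~\ref{lemma:token} and its spider~$X$. The spider has $n = 5r + 1$ vertices. Its weights are integer multiples of $\frac12$ in the interval $[B, B + (r + 1) K]$. Take $B = n^c (r + 1) K$, and then double every weight. The weights are now polynomially bounded positive integers, and the ratio of any two is at most $1 + n^{-c}$. Put $\theta = 2B + rK + 2N + 4$. By Lemmas~\ref{lemma:token} and~\ref{lemma:spider}, the doubled spider satisfies
\begin{equation} \label{eq:gap}
  \DD(X) =
  \begin{cases}
    \theta - 2 & \text{if the formula is true,} \\
    \theta + 2 & \text{if the formula is false.}
  \end{cases}
\end{equation}
Thus $\PP(X) \ge \frac12 + \frac{\theta}{2 w(X)}$ if and only if the formula is false. Since PSPACE is closed under complementation, the theorem follows.
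\end{proof}

\begin{remark}
The two values of $\PP(X)$ allowed by~\eqref{eq:gap} differ by $2/w(X)$, and $w(X)$ is polynomially bounded. So, unless $\mathrm{P} = \mathrm{PSPACE}$, no algorithm estimates $\PP(T)$ to within $\eps$ in time polynomial in both the input size and $1/\eps$.
\end{remark}

\subsection{Securing one half}

Call a vertex $v$ \emph{safe} if $\PP(T, v) \ge \frac12$, or equivalently if $\DD(T, v) \ge 0$. By Theorem~\ref{thm:nonnegative}, a safe vertex always exists. A safe vertex need not be optimal, so one might hope that it is easier to find. Our last theorem rules this out.

\begin{theorem} \label{thm:safe}
It is PSPACE-hard to find a safe vertex, even in trees of diameter at most $10$ with positive integer weights written in unary. Precisely, given a formula, one can construct in polynomial time such a tree and a vertex $v$, so that $v$ is the only safe vertex if the formula is true, and $v$ is not safe if the formula is false.
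\end{theorem}

\begin{proof}
Take $X$ and $\theta$ as in~\eqref{eq:gap}, with $c = 1$. Put $\omega = w_{\max}(X)$ and $m = \omega + 1$. Form $T$ by joining a new vertex $v$ of weight $m \theta$ to the heads of $m$ disjoint copies of~$X$. This tree has polynomial size and polynomially bounded weights, and every vertex is within distance $5$ of~$v$. We have $\DD(T, v) = m (\theta - \DD(X))$, which is $2m$ if the formula is true and $-2m$ if it is false.

It remains to show that, if the formula is true, then no vertex $u \ne v$ is safe. Let $T'$ be the component of $T \sm u$ that contains~$v$. Then $T' \sm v$ consists of $m - 1$ copies of $X$ and one subtree of~$X$, possibly empty. By Theorem~\ref{thm:nonnegative}, that subtree has advantage at most~$\omega$. Hence
\[
  \DD(T') \ge \DD(T', v) \ge m \theta - (m - 1) \DD(X) - \omega \ge 2m - \omega.
\]
The other components of $T \sm u$ have nonnegative advantage, so $\DD(T, u) \le \omega - (2m - \omega) < 0$.
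\end{proof}

\section{Other questions}
\label{sec:questions}

We close with three problems that our methods leave open.

\subsection{Fair distributions}

When does equality hold in the bound $\PP(T) \ge \frac12$? By Lemma~\ref{lemma:triangle}, if $\DD(T) = 0$, then the two sides of every edge have the same advantage. Can the fair distributions on a tree be recognized in polynomial time? Theorem~\ref{thm:pspace} does not answer this, since the threshold in its proof is larger than~$\frac12$.

\subsection{Simpler trees}

A tree with a bounded number of leaves has polynomially many subtrees, so~\eqref{eq:recurrence} solves the game on it in polynomial time. This includes the original game on $\{1, \dots, n\}$. What is the complexity of exact play on caterpillars, or on spiders with legs of length at most~$3$?

\subsection{Faster strategies}

Lemma~\ref{lemma:estimate} estimates the win probability to within $\eps$ with $2^{O(1/\eps)} n^{O(1)}$ operations, whereas the exponent of $n$ in Theorem~\ref{thm:strategy} depends on~$\eps$. Can that dependence be removed? Is there a nearly optimal polynomial-time strategy on all connected graphs, when a wrong guess reveals a component? Theorem~\ref{thm:nonnegative} holds in that setting, but our strategy relies on centroids and on Lemma~\ref{lemma:triangle}.

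\end{document}
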